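# Which Points Do Bregman Bubbles Keep? A Limit Law for Clustering with Many Bubbles

Claude

*Autonomous unpublished manuscript*

## Abstract

Bregman Bubble Clustering (BBC) places $k$ centers, keeps the $s$ data points closest to them, and discards the rest. It was proposed as a density-based method, although its cost function mentions no density. We determine which points it keeps when there are many bubbles and many points per bubble. For every smooth Bregman divergence in $\mathbb R^d$, every near-optimal solution keeps a fraction $\Pi_d(\rho(x)/t)$ of the points near $x$. Here $\rho$ is the data density relative to the Jeffreys measure of the divergence, $t$ is a threshold, and the function $\Pi_d$ depends only on the dimension. On the line $\Pi_d$ is a step function, and BBC recovers a level set of $\rho$. In higher dimensions it never does: at the threshold, $\Pi_d$ jumps from zero to exactly the optimal sphere packing density. As $d\to\infty$, $\Pi_d(y)$ converges to the largest root of $\zeta=1-e^{-y\zeta}$, the equation for the giant component of a random graph. We also show that inflating the bubbles by a constant factor does recover a level set.

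## 1 Introduction

Many datasets contain a few coherent groups inside a large mass of irrelevant points. A clustering method for such data must decide which points to ignore. The classical answer is to keep a level set of the density [Har75], and DBSCAN [EKSX96] is a widely used algorithm of this kind.

Gupta and Ghosh [GG06] gave a different answer. Their Bregman Bubble Clustering chooses $k$ centers and $s$ of the $n$ data points so as to minimize the average divergence from a chosen point to its nearest center. They present it as a way of carrying density-based clustering over to all Bregman divergences. This raises a basic question. *Given enough bubbles, does BBC keep the densest $s$ points? If not, which points does it keep?*

A few bubbles cannot trace a level set, because their union has a restricted shape. With many bubbles this restriction disappears, and one might expect the level set of mass $s/n$ to emerge. We show that this is right on the line, once density is measured appropriately, and wrong in every higher dimension.

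The reason is that a bubble must save enough cost to justify its center. In a region that is barely dense enough, it can do so only if it hardly overlaps its neighbors. The bubbles there nearly form a packing. Points in the gaps are discarded, even while points of lower density are kept.

### 1.1 Contributions

1. We prove a limit law for the points kept by any near-optimal BBC solution, together with the limiting distribution of its centers and its asymptotic cost (Theorem 4.1). The only growth conditions are $k\to\infty$ and $n/k\to\infty$.

2. We show that the law is governed by one *retention profile* $\Pi_d$. It vanishes below $1$, equals the sphere packing density at $1$, and equals $1$ from $2^{d+1}$ onward (Proposition 3.2). We compute it exactly for $d=1,2$ (Section 6).

3. We show that BBC never selects a level set when $d\ge2$, and that inflating the bubbles yields one of larger mass (Section 5).

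4. We find the limit of the profile in high dimension (Theorem 7.1).

**Notation.** Calligraphic letters denote sets of points. We write $u_+=\max(u,0)$, and $Ph$ for the integral of $h$ against a measure $P$. The volume of the unit ball in $\mathbb R^d$ is $\omega$, and $\kappa=2/(d+2)$ is the average of $1-|x|^2$ over that ball. Convergence of measures means weak convergence.

## 2 Background

### 2.1 Clustering a subset of the data

**Bregman bubbles:** The divergence of a strictly convex function $\phi$ is $D_\phi(x,c)=\phi(x)-\phi(c)-\nabla\phi(c)\cdot(x-c)$. For centers $\mathcal C$, write $D_\phi(x,\mathcal C)=\min_{c\in\mathcal C}D_\phi(x,c)$. Given data $\mathcal X$, the problem of [GG06] is to minimize

$$Q(\mathcal G,\mathcal C)=\frac1s\sum_{x\in\mathcal G}D_\phi(x,\mathcal C)\quad\text{over }\ \mathcal G\subseteq\mathcal X,\ |\mathcal G|=s,\ |\mathcal C|\le k .$$

The best center of a cluster is its mean [BMDG05], so centers may be confined to any convex set containing the data.

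**Trimmed clustering:** For squared Euclidean distance this is trimmed $k$-means [CGM97]. Brécheteau, Fischer and Levrard [BFL21] study the statistical properties of the Bregman version. These works compare the sample solution with the population solution for a given $k$. Our question is what that solution describes as $k$ grows.

### 2.2 Clustering with many centers

**Exhaustive clustering:** When $s=n$, the asymptotic cost is given by Zador's theorem [Zad82]. Bregman versions are due to Liu and Belkin [LB16] and Boutoille and Pagès [BP26]. Lemmas 4.2 and 4.3 follow the localization method of this literature, in the form used by [BJR02].

**Unbalanced quantization:** The closest earlier work is that of Bourne, Schmitzer and Wirth [BSW18]. They treat planar quantization with radial costs, where mass may be dropped at a penalty. Using the optimality of the hexagonal lattice, they find the limiting cost and density of centers, and show that whole regions may receive no centers. Our gain function and our rule for allocating centers are the analogues of theirs.

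We work in all dimensions, where the optimal arrangements are unknown, and allow Bregman divergences, a prescribed $s$, and finite samples. Our main object is the set of points kept. The step that determines it is Proposition 3.1(iii).

### 2.3 Packings and partial coverings

Let $\Delta_d$ be the largest density of a packing of equal balls in $\mathbb R^d$. It is approached by periodic packings, and $\Delta_d<1$ for $d\ge2$. The values in dimensions $1,2,3,8,24$ are as follows [FT72, Hal05, Via17, CKM+17].

| $d$ | 1 | 2 | 3 | 8 | 24 |
|---|---|---|---|---|---|
| $\Delta_d$ (rounded) | 1 | 0.907 | 0.740 | 0.254 | 0.00193 |

Section 7 needs a bound on the fraction of space that overlapping balls can cover. This was studied by Erdős, Few and Rogers [EFR64]. Hoehner and Kur [HK25] obtain the sharp bound for $e^{o(\sqrt d)}$ antipodal caps of total measure one on a sphere. Neither result suffices for our purpose, so Appendix A proves the estimate we need. It serves here only as a tool.

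## 3 Bubbles in a Uniform Background

At the scale of a small bubble, the data look uniform and the divergence looks quadratic. We begin with that case.

### 3.1 Gain function

Call $\mathcal Z\subset\mathbb R^d$ *periodic* if it is a finite union of translates of $m\mathbb Z^d$ for some $m>0$. Its *load* is $\omega$ times its number of points per unit volume. Writing $\langle\cdot\rangle$ for the average over a period, define

$$\Lambda(b,\theta)=\sup_{\mathrm{load}(\mathcal Z)\le\theta}\big\langle\,(b-\mathrm{dist}(\cdot,\mathcal Z)^2)_+\big\rangle,\qquad g(\theta)=\Lambda(1,\theta).$$

We call the average with $b=1$ the *gain* of $\mathcal Z$. Rescaling space gives

$$\Lambda(b,\theta)=b\,g(b^{d/2}\theta).\tag{1}$$

**Proposition 3.1.**

*(i) $g$ is nondecreasing and concave, with $g(0)=0$ and $g\le1$.*

*(ii) $g(\theta)\le\kappa\theta$, with equality exactly when $\theta\le\Delta_d$.*

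*(iii) $g$ is continuously differentiable, and*

$$q(\theta):=\partial_b\Lambda(1,\theta)=g(\theta)+\tfrac d2\,\theta g'(\theta)$$

*is continuous and nondecreasing, with values in $[0,1]$.*

*Proof.* (i) Only concavity needs an argument. Cut a large cube into two slabs with volume fractions $\lambda$ and $1-\lambda$. Fill them with whole period cells of two given periodic sets, and repeat the cube periodically. The load is at most the $\lambda$-average of the two loads. The gain is at least the $\lambda$-average of the two gains, up to a boundary error that vanishes as the cube grows.

(ii) Put $w_c(x)=(1-|x-c|^2)_+$. The gain is $\langle\max_c w_c\rangle$, while $\langle\sum_cw_c\rangle$ is $\kappa$ times the load. This gives the inequality. The two averages agree for a packing of unit balls, so $g(\Delta_d)=\kappa\Delta_d$. Concavity then gives equality on $[0,\Delta_d]$.

Conversely, suppose $g(\theta)=\kappa\theta$. Along a maximizing sequence the load tends to $\theta$ and $\langle\sum_c w_c-\max_c w_c\rangle\to0$. Fix $\eta\in(0,1)$, and call a center *crowded* if another lies within distance $2(1-\eta)$. Assign to each crowded center the ball of radius $\eta/2$ around its midpoint with one such neighbor. On that ball both weights are at least $\eta/2$.

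A point lying in $j\ge1$ assigned balls therefore has $\sum_c w_c-\max_c w_c\ge j\eta/4$. Averaging shows that the load of the crowded centers tends to zero. The other centers give a packing of balls of radius $1-\eta$, so $(1-\eta)^d\theta\le\Delta_d$. Let $\eta\to0$.

(iii) The function $b\mapsto\Lambda(b,\theta)$ is convex, being a supremum of convex functions. By (1), its one-sided derivatives at $b=1$ are $g(\theta)+\frac d2\theta g'_\pm(\theta)$. Hence $g'_-(\theta)\le g'_+(\theta)$ for $\theta>0$, and concavity gives the reverse inequality. So $g$ is differentiable, and being concave and linear near $0$, it is $C^1$. Finally, $q(b^{d/2})$ is the derivative of $b\mapsto\Lambda(b,1)$, which is convex, nondecreasing and $1$-Lipschitz. □

### 3.2 Retention profile

Suppose that the data have density $y\ge0$ and that each unit of load costs $\kappa$. Let $\theta_d(y)$ be the largest maximizer of $yg(\theta)-\kappa\theta$ over $\theta\ge0$, and define

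$$\Pi_d(y)=q(\theta_d(y)).$$

**Proposition 3.2.** *The maximizer is unique for all but countably many $y$. The profile $\Pi_d$ is nondecreasing and right-continuous, and*

$$\Pi_d(y)=0\ \ (y<1),\qquad \Pi_d(1)=\Delta_d,\qquad \Pi_d(y)=1\ \ (y\ge2^{d+1}).$$

*Proof.* For $y<1$ the only maximizer is $0$. For $y\ge1$ the maximizers form the compact interval on which $g'=\kappa/y$. These intervals are disjoint and move to the right as $y$ grows, so only countably many are nondegenerate. A limit of maximizers is a maximizer, which gives right-continuity. For $y=1$ the interval is $[0,\Delta_d]$, and $q(\Delta_d)=(1+\frac d2)\kappa\Delta_d=\Delta_d$.

Now let $y\ge2^{d+1}$ and $\theta=\theta_d(y)$. Then $g'(\theta)<\gamma:=2^{-d}/(d+1)$. Take $\mathcal Z$ with load at most $\theta$, gain at least $g(\theta)-\varepsilon$, and period $m>2$. Let $u$ be the fraction of space at distance at least $1$ from $\mathcal Z$.

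Choose a maximal $m$-periodic, $1$-separated set of such points. Its load $\theta'$ is at least $u$, by maximality. Adding these points to $\mathcal Z$ increases the integrand by at least $1-2|x-c|$ on the disjoint balls $|x-c|<1/2$ around them. So the gain rises by at least $\gamma\theta'$. Since $g(\theta+\theta')\le g(\theta)+\theta'g'(\theta)$, we get $u\le\varepsilon/(\gamma-g'(\theta))$.

For $b>1$, the set $\mathcal Z$ shows that $\Lambda(b,\theta)\ge g(\theta)-\varepsilon+(b-1)(1-u)$. Letting $\varepsilon\to0$ and then $b\to1$ gives $q(\theta)=1$. □

## 4 Bregman Bubble Clustering with Many Bubbles

### 4.1 Problem Definition

Let $K\subset\mathbb R^d$ be compact and convex with nonempty interior. Let $\phi$ be $C^2$ with positive definite Hessian on a neighborhood of $K$. Let $P$ be a distribution on $K$ with continuous density $f$, and put

$$J=\sqrt{\det\nabla^2\phi},\qquad \rho=f/J .$$

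When $D_\phi$ comes from an exponential family, $J\,dx$ is its Jeffreys measure. We assume that $P(\rho=y)=0$ for every $y$. This holds, for example, if $\rho$ is real analytic and nonconstant.

The data $\mathcal X$ are $n$ independent samples from $P$, and

$$s/n\to\alpha\in(0,1),\qquad k\to\infty,\qquad n/k\to\infty.$$

Solutions $(\mathcal G_n,\mathcal C_n)$ with $\mathcal C_n\subset K$ are *near-optimal* if their cost is at most $1+o(1)$ times the minimum.

### 4.2 The limit law

Choose $t>0$ such that

$$\int\Pi_d(\rho/t)\,dP=\alpha.\tag{2}$$

Such a $t$ exists. The integral is continuous in $t$, because $\Pi_d$ has countably many jumps and the law of $\rho$ has no atoms. It tends to $1$ as $t\to0$ and to $0$ as $t\to\infty$. Define

$$\theta_*=\theta_d(\rho/t),\qquad M=\int_K\theta_*J\,dx,\qquad r_k=\tfrac12\Big(\frac M{\omega k}\Big)^{2/d}.$$

Here $0<M<\infty$, since $\alpha>0$ and $\rho$ is bounded.

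**Theorem 4.1.** *For every sequence of near-optimal solutions, the following limits hold in probability:*

$$\frac1n\sum_{x\in\mathcal G_n}\delta_x\ \to\ \Pi_d(\rho/t)\,f\,dx,\qquad \frac1k\sum_{c\in\mathcal C_n}\delta_c\ \to\ \frac{\theta_*J}{M}\,dx,\qquad \frac{Q(\mathcal G_n,\mathcal C_n)}{r_k}\ \to\ \frac{d\,tM}{(d+2)\alpha}.$$

The first limit answers the question of Section 1. We prove the theorem by first optimizing the gain at the fixed radius $r_k$. We then vary the radius to read off the points kept.

### 4.3 From a uniform background to a general density

Put $T_x=(\nabla^2\phi(x)/2)^{1/2}$. By Taylor's formula, $D_\phi(x,c)$ lies between two positive multiples of $|x-c|^2$ on $K\times K$. Also, uniformly in $x_0\in K$,

$$D_\phi(x,c)=(1+o(1))\,|T_{x_0}(x-c)|^2\quad\text{as }x,c\to x_0.\tag{3}$$

A Bregmanian ball of radius $r_k$ around an interior point $c$ thus has volume $(1+o(1))v_k/J(c)$, where

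$$v_k=\omega(2r_k)^{d/2}=M/k.$$

For a sequence of finite sets $\mathcal C\subset K$, indexed by $k$, write

$$z=D_\phi(\cdot,\mathcal C)/r_k,\qquad \nu_k=v_k\sum_{c\in\mathcal C}\delta_c .$$

The statements below also apply along subsequences. Finally, let $\Gamma=\int g(\theta_*)\,dP$.

**Lemma 4.2.** *Suppose $\nu_k$ converges to a finite measure $\nu$ with absolutely continuous part $\theta J\,dx$. If $b>0$ and $(b-z)_+\to h_b$ in the weak-star topology of $L^\infty(K)$, then $h_b\le\Lambda(b,\theta)$ almost everywhere.*

*Proof.* Take an interior point $x_0$ and $\eta\in(0,1)$. Let $A=x_0+T_{x_0}^{-1}[-\delta,\delta]^d$, and let $A'$ be its dilate by $1+\eta$ about $x_0$. For small $\delta$, (3) gives $D_\phi(x,c)\ge(1-\eta)|T_{x_0}(x-c)|^2$ on $A'$. For large $k$, only centers in $A'$ affect $(b-z)_+$ on $A$.

The linear map $\sqrt{(1-\eta)/r_k}\,T_{x_0}$ sends $A'$ to a cube. Repeating the images of the centers in $A'$ periodically gives

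$$\int_A(b-z)_+\,dx\ \le\ \mathrm{vol}(A')\,\Lambda\!\left(b,\ \frac{(1-\eta)^{-d/2}\,\nu_k(A')}{J(x_0)\,\mathrm{vol}(A')}\right).$$

Let $k\to\infty$, using $\limsup\nu_k(A')\le\nu(A')$. Divide by $\mathrm{vol}(A)$ and let $\delta\to0$, using Lebesgue's differentiation theorem for $h_b$ and $\nu$. Letting $\eta\to0$ along a sequence proves the claim at almost every $x_0$. □

**Lemma 4.3.** *There are sets $\mathcal C\subset K$ with $|\mathcal C|\le k$ and $\liminf P(1-z)_+\ge\Gamma$.*

*Proof.* Fix $\varepsilon>0$. Approximate a slightly reduced multiple of $\theta_*$ in $L^1$ by a step function. Since $g$ is Lipschitz, this gives finitely many disjoint closed cubes $A_i$ in the interior of $K$, points $x_i\in A_i$, and numbers $\theta_i\ge0$ with

$$\sum_i\theta_iJ(x_i)\,\mathrm{vol}(A_i)<M,\qquad\sum_ig(\theta_i)P(A_i)\ge\Gamma-\varepsilon .$$

We may take the cubes so small that the factor in (3) is at most $1+\varepsilon$ near each of them.

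Choose a periodic $\mathcal Z_i$ with load at most $\theta_i$ and gain at least $g(\theta_i)-\varepsilon$. Use as centers the points $c\in\sqrt{r_k}\,T_{x_i}^{-1}\mathcal Z_i$ such that $|T_{x_i}(x-c)|^2\le r_k$ for some $x\in A_i$. Their number is at most $(\theta_iJ(x_i)\mathrm{vol}(A_i)+o(1))/v_k$. So for large $k$ all centers lie in $K$, and there are at most $k$ of them.

On $A_i$ we have $(1-z)_+\ge(1-\mathrm{dist}(T_{x_i}x/\sqrt{r_k},\mathcal Z_i)^2)_+-\varepsilon$. Averaging these periodic functions gives $\liminf P(1-z)_+\ge\Gamma-3\varepsilon$. A diagonal choice of $\varepsilon$ finishes the proof. □

We now charge for centers by setting $F(\mathcal C)=P(1-z)_+-\kappa t\,v_k|\mathcal C|$.

**Lemma 4.4.** *If $|\mathcal C|=O(k)$, then $\limsup F(\mathcal C)\le\Gamma-\kappa tM$. If $F(\mathcal C)$ tends to this bound, then $\nu_k\to\theta_*J\,dx$, and every weak-star limit of $(1-z)_+$ equals $g(\theta_*)$ $P$-almost everywhere.*

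*Proof.* By compactness, pass to a subsequence along which $\nu_k\to\nu$ and $(1-z)_+\to h_1$. Write $\nu=\theta J\,dx+\nu^{\rm sing}$. By Lemma 4.2,

$$\lim F(\mathcal C)=Ph_1-\kappa t\,\nu(K)\ \le\ t\int_K\Big(\frac\rho t\,g(\theta)-\kappa\theta\Big)J\,dx-\kappa t\,\nu^{\rm sing}(K).$$

The integrand is maximized pointwise by $\theta_*$, which gives the bound. This maximizer is unique almost everywhere, by Proposition 3.2 and the assumption on $\rho$. Equality therefore forces $\theta=\theta_*$, $\nu^{\rm sing}=0$, and $h_1=g(\theta_*)$ $P$-almost everywhere. □

### 4.4 Identifying the points kept

Let $P_n$ be the empirical measure. We first claim that, in probability,

$$\sup\big\{|P_nh-Ph|:\ |h|\le1,\ \mathrm{Lip}(h)\le k^{1/d}\big\}\to0.\tag{4}$$

Partition $K$ into $N=O(k\eta^{-d})$ cells $A$ of diameter at most $\eta k^{-1/d}$. The supremum is at most $2\eta+\sum_A|P_n(A)-P(A)|$. By Cauchy–Schwarz, the sum has expectation at most $\sqrt{N/n}\to0$. Since $\eta$ is arbitrary, (4) follows.

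Every subsequence has a further subsequence along which (4) holds almost surely. We may therefore treat the samples as a fixed sequence satisfying (4).

For fixed $b$, the function $(b-z)_+$ is bounded and $O(k^{1/d})$-Lipschitz, whatever the centers. Indeed, $|\nabla\phi(x)-\nabla\phi(c)|=O(\sqrt{r_k})$ wherever $D_\phi(x,c)\le br_k$. So (4) applies, after scaling, to $w\cdot(b-z)_+$ for every fixed Lipschitz $w$.

**Proposition 4.5.** *Let $|\mathcal C_n|\le k$, and let $\mathcal G_n\subseteq\mathcal X$ be sets of any size with*

$$\liminf\frac1n\sum_{x\in\mathcal G_n}(1-z(x))\ge\Gamma .$$

*Then these sums tend to $\Gamma$, $F(\mathcal C_n)\to\Gamma-\kappa tM$, and the first two limits of Theorem 4.1 hold.*

*Proof.* Let $I$ be the indicator of $\mathcal G_n$. By (4) and Lemma 4.4,

$$P_n[I(1-z)]\le P_n(1-z)_+\le F(\mathcal C_n)+\kappa tM+o(1)\le\Gamma+o(1).$$

Thus every term tends to $\Gamma$, and Lemma 4.4 gives the limit of the centers. Also, the nonnegative function $e=(1-z)_+-I(1-z)$ satisfies $P_ne\to0$.

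Pass to a subsequence along which $(b-z)_+\to h_b$ for every rational $b>0$, and along which the measures $IP_n$ converge. Their limit is $\chi P$ for some function $0\le\chi\le1$, since $IP_n\le P_n\to P$. At each data point,

$$(b-z)_+\ \ge\ I(b-z)\ =\ (1-z)_+-e+(b-1)I .$$

Multiply by a nonnegative Lipschitz function, integrate against $P_n$, and take limits using (4). This gives $h_b\ge h_1+(b-1)\chi$ $P$-almost everywhere. By Lemmas 4.2 and 4.4, at $P$-almost every point,

$$\Lambda(b,\theta_*)\ \ge\ \Lambda(1,\theta_*)+(b-1)\chi\qquad\text{for all rational }b>0 .$$

Letting $b\to1$ from both sides and using Proposition 3.1(iii), we obtain $\chi=q(\theta_*)=\Pi_d(\rho/t)$. Since the limit does not depend on the subsequence, the whole sequence converges. □

*Proof of Theorem 4.1.* We first bound the minimum cost $Q^*$. Fix $\varepsilon\in(0,1)$ and put $k'=\lfloor(1-\varepsilon)k\rfloor$. Take the centers given by Lemma 4.3 for $k'$, and let $\mathcal G'$ consist of the data points within divergence $r_{k'}$ of them.

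By (4), Proposition 4.5 applies with $k'$ in place of $k$. Together with (2), it shows that $|\mathcal G'|=\alpha n+o(n)$ and that the total divergence of $\mathcal G'$ is $nr_{k'}(\alpha-\Gamma+o(1))$.

If $|\mathcal G'|>s$, discard the excess. If $|\mathcal G'|<s$, cover $K$ by $O(k)$ Bregmanian balls of radius $r_{k'}$, and assign each point of $\mathcal X\setminus\mathcal G'$ to one of them. There are at least $n-s$ such points, so the fullest $o(k)$ balls supply the $o(n)$ that are missing. This adds $o(nr_{k'})$ to the total divergence and uses at most $k$ centers in all. Letting $\varepsilon\to0$ gives

$$sQ^*\le nr_k(\alpha-\Gamma+o(1)).$$

Every near-optimal solution therefore satisfies

$$\frac1n\sum_{x\in\mathcal G_n}(1-z(x))=\frac sn-\frac{sQ(\mathcal G_n,\mathcal C_n)}{nr_k}\ge\Gamma-o(1).$$

Proposition 4.5 gives the first two limits and $Q/r_k\to(\alpha-\Gamma)/\alpha$. Since $g'(\theta_*)=\kappa t/\rho$ wherever $\theta_*>0$,

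$$\alpha-\Gamma=\frac d2\int\theta_*g'(\theta_*)\,dP=\frac d2\,\kappa tM=\frac{d\,tM}{d+2}.\qquad\square$$

## 5 Relation to Density-Based Clustering

### 5.1 Bubbles and level sets

The bubbles spread over the region $\{\rho>t\}$. Let $\beta=P(\rho>t)$ be its mass, and let $\lambda=\max\rho/\min\rho$ be the density contrast. We set $\Pi_d(\infty)=1$.

**Corollary 5.1.** *If $d=1$, BBC asymptotically keeps exactly the level set $\{\rho>t\}$, and $\beta=\alpha$. If $d\ge2$, then $0<\Pi_d(\rho/t)<1$ on a set of positive mass, and $\beta>\alpha$. In all dimensions,*

$$\min\{1,\ \alpha/\Pi_d(\lambda)\}\ \le\ \beta\ \le\ \alpha/\Delta_d .$$

*Proof.* The case $d=1$ follows from $\Delta_1=1$. Let $d\ge2$. If $\beta=1$, then $\Pi_d(\rho/t)$ is positive $P$-almost everywhere and has mean $\alpha<1$.

If $\beta<1$, continuity of $\rho$ on the convex set $K$ shows that $\{t<\rho<(1+\eta)t\}$ has positive mass for every $\eta>0$. For small $\eta$ we have $0<\Pi_d(\rho/t)<1$ there, by right-continuity and $\Delta_d<1$. In both cases (2) gives $\beta>\alpha$.

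Equation (2) also gives $\alpha\ge\Delta_d\beta$. If $\beta<1$, then $t\ge\min\rho$, so $\alpha\le\Pi_d(\lambda)\beta$. □

As the contrast tends to $1$, the mass $\beta$ tends to $\min\{1,\alpha/\Delta_d\}$. For weakly structured data in $\mathbb R^8$, asking BBC for 10% of the points spreads the bubbles over the densest 39%. Asking for 26% spreads them over the entire domain.

### 5.2 Recovering a level set by inflation

The gaps close if the linear size of the bubbles is slightly more than doubled after the optimization.

**Proposition 5.2.** *For every fixed $B>4$ and every near-optimal sequence, the symmetric difference of $\{x:D_\phi(x,\mathcal C_n)\le Br_k\}$ and $\{\rho>t\}$ has $P$-measure tending to zero in probability.*

*Proof.* We again work with samples satisfying (4). The indicator of $\{z\le B\}$ is at most $(B+1-z)_+$. By Lemma 4.2, every weak-star limit of this function vanishes on $\{\rho<t\}$, where $\theta_*=0$. Hence $P(z\le B,\ \rho\le t)\to0$.

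Suppose that $P(z>B,\ \rho>t)$ does not tend to zero. Then for some $\eta>0$, along a subsequence, the set

$$\{x:\ z(x)>B,\ \rho(x)\ge(1+\eta)t,\ \mathrm{dist}(x,\partial K)\ge\eta\}$$

has volume at least $\eta$. Take a maximal $C\sqrt{r_k}$-separated subset of it, with $C$ so large that the Bregmanian balls of radius $r_k$ around its points are disjoint. This subset has $\Theta(k)$ points. By (3) and $B>4$, their balls also miss all the old balls of radius $r_k$.

Adding one of these points $c$ as a center raises $F$ by $\kappa v_k(\rho(c)-t+o(1))$. Adding all of them raises $F$ by an amount bounded away from zero. This contradicts Lemma 4.4, since $F(\mathcal C_n)$ already tends to the bound there. □

## 6 Examples: The Line and the Plane

### 6.1 The divergence decides what is dense

Up to constant factors, the relative density takes the following forms.

| Divergence | $\rho(x)$ |
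|---|---|
| Squared Euclidean, Mahalanobis | $f(x)$ |
| I-divergence (generalized KL) | $f(x)\prod_i x_i^{1/2}$ |
| Itakura–Saito | $f(x)\prod_i x_i$ |

For instance, let $f(x)\propto x^{-1/4}$ on $[1,2]$. With squared Euclidean distance, BBC keeps the smallest $\alpha$-fraction of the data. With the I-divergence it keeps the largest $\alpha$-fraction. For $\alpha<1/2$ the two limiting selections are disjoint.

### 6.2 The planar profile

Fejes Tóth's moment theorem [FT72] states the following. If $H$ is a convex polygon with at most six sides, $h$ is nondecreasing, and $\mathcal Z$ has $N$ points, then $\int_Hh(\mathrm{dist}(x,\mathcal Z))\,dx\ge N\int_Vh(|x|)\,dx$. Here $V$ is a regular hexagon of area $\mathrm{vol}(H)/N$ centered at the origin. Applying it to large squares with $h(u)=\min(u^2,1)$ shows that hexagonal lattices attain $g(\theta)$.

Let the hexagon have inradius $\cos\psi$ with $0\le\psi\le\pi/6$, and let $U$ be its intersection with the unit disc. Then $q=\mathrm{vol}(U)/\mathrm{vol}(V)$. The identity $q-g=\theta g'$ gives $g'=\pi^{-1}\int_U|x|^2dx$. Evaluating these integrals and using $y=1/(2g')$ yields

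$$y=\frac{\pi}{\pi-6\psi+(2+\cos2\psi)\sin2\psi},\qquad \Pi_2(y)=\frac{\pi-6\psi+3\sin2\psi}{2\sqrt3\,\cos^2\psi}.$$

Thus $\Pi_2$ jumps to $\pi/\sqrt{12}$ at $y=1$, and rises continuously to $1$ at $y=4\pi/(5\sqrt3)\approx1.451$.

## 7 The Profile in High Dimension

For general $d$, even the value $\Pi_d(1)=\Delta_d$ is unknown. Nevertheless the whole profile has a simple limit.

**Theorem 7.1.** *As $d\to\infty$, $\Pi_d(y)$ converges uniformly in $y\ge0$ to the largest solution $\zeta(y)\in[0,1]$ of*

$$\zeta=1-e^{-y\zeta}.$$

The same function gives the fraction of vertices in the giant component of a random graph with mean degree $y$.

Let $\mathrm{cov}_d(\theta)$ be the supremum of the fraction of space covered by unit balls around a periodic set of load at most $\theta$. Appendix A proves the following estimate.

**Lemma 7.2.** *For each $\theta>0$, $\limsup_{d\to\infty}\mathrm{cov}_d(\theta)\le1-e^{-\theta}$.*

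*Proof of Theorem 7.1.* Put $W_d=\frac d2g$. The gain of a periodic set is the integral over $0\le v\le1$ of the fraction of space within distance $\sqrt v$ of it. Substituting $w=v^{d/2}$ gives

$$\int_0^1(1-e^{-\theta w})\,w^{2/d-1}dw\ \le\ W_d(\theta)\ \le\ \int_0^1\mathrm{cov}_d(\theta w)\,w^{2/d-1}dw .$$

For the lower bound, place $\lfloor\theta m^d/\omega\rfloor$ independent uniform points in a period cube and let $m\to\infty$. Both integrands are at most $\theta$. Lemma 7.2 and Fatou's lemma therefore give

$$W_d(\theta)\to\int_0^\theta\frac{1-e^{-u}}u\,du .$$

The functions $W_d$ are concave, so $W_d'(\theta)\to(1-e^{-\theta})/\theta$ locally uniformly on $(0,\infty)$. This limit decreases strictly from $1$ to $0$.

For $y>1$, the load $\theta_d(y)$ solves $yW_d'(\theta)=d/(d+2)$. It therefore tends to the positive root $\theta_\infty$ of $y(1-e^{-\theta})=\theta$. Since $q=\frac2dW_d+\theta W_d'$,

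$$\Pi_d(y)\to1-e^{-\theta_\infty}=\theta_\infty/y=\zeta(y).$$

For $y<1$ both sides vanish. The profiles are monotone with values in $[0,1]$, and $\zeta$ is continuous with limit $1$ at infinity. Hence the convergence is uniform. □

The identity $\theta_\infty=y\zeta$ suggests an interpretation. In the limit, centers are distributed in proportion to the points kept, and a point is kept if at least one of a Poisson number of centers reaches it. This is the recursion for survival of a branching process.

## 8 Concluding Remarks

With many bubbles, BBC is density-based in a precise sense. The fraction of points it keeps near a location depends only on the density there, relative to the Jeffreys measure. The selection is a hard threshold only on the line. In higher dimensions it is a graded rule that starts at the sphere packing density and approaches the giant component curve. Inflating the bubbles restores a hard threshold, at a level whose mass exceeds the requested coverage.

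These results describe near-optimal solutions of the BBC objective. They do not assert that the local search of [GG06], with or without Pressurization, finds such solutions. The limits are taken with $k\to\infty$ before $d\to\infty$, and we give no rates. What BBC keeps when $k$ grows only polynomially with $d$ is not addressed here.

## A Proof of the Covering Estimate

A small random displacement leaves a uniform point uniform, and changes its distances to nearby centers almost linearly. The idea that such invariance forces Poisson behavior comes from the theory of particle systems [Lig78, RA05]. A comparison with Gaussian half-spaces is also used in [HK25].

Let $\bar\Phi$ be the standard normal tail. We use the following case of the normal comparison inequality [LLR83, Theorem 4.2.1]. If $N_i$ are jointly Gaussian standard normal variables whose correlations are all at least $-\epsilon$, with $0<\epsilon\le1/2$, then

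$$\Pr(N_i\le b_i\ \forall i)\ \ge\ \prod_i(1-\bar\Phi(b_i))-\epsilon\sum_{i<j}\exp\Big(-\frac{b_i^2+b_j^2}{2(1+\epsilon)}\Big).\tag{5}$$

**Lemma A.1.** *There is a function $\delta(a)\to0$ as $a\to\infty$ with the following property. Let $\xi$ be a standard Gaussian vector in any dimension, let $u_i$ be finitely many unit vectors, and let $a_i\in[a,2a]$. Then*

$$\Pr(u_i\cdot\xi\le a_i\ \forall i)\ \ge\ \exp\Big(-\sum_i\bar\Phi(a_i)\Big)-\delta(a).$$

*Proof.* Take $a$ large, and let $C$ denote absolute constants. Put $L=\log a$, $p_i=\bar\Phi(a_i)$, and $E_i=\{u_i\cdot\xi>a_i\}$. We may assume $\sum_i p_i\le L$, since otherwise the exponential is below $1/a$.

Write $\xi=Y+\sigma Z$ with $\sigma=\sqrt L/a$, where $Y$ and $Z$ are independent centered Gaussians with covariances $(1-\sigma^2)I$ and $I$. Then $E_i=\{u_i\cdot Z>b_i\}$, where $b_i=(a_i-u_i\cdot Y)/\sigma$. Call $i$ *active* if $\sqrt L/2\le b_i\le3\sqrt L$. This depends only on $Y$.

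*Inactive indices.* Given $E_i$, the overshoot $O=u_i\cdot\xi-a_i$ is stochastically dominated by an exponential variable of rate $a$, and

$$b_i=\sigma a_i-(1/\sigma-\sigma)O+N',$$

where $N'$ is centered normal with variance $1-\sigma^2$. Since $\sigma a_i\in[\sqrt L,2\sqrt L]$, inactivity requires $aO>L/4$ or $|N'|>\sqrt L/4$. Hence the probability that $E_i$ occurs for some inactive $i$ is at most $3Le^{-L/32}$.

*Negatively correlated pairs.* If $i$ is active, then $u_i\cdot Y\ge y_i:=a_i-3L/a$. Suppose $u_i\cdot u_j<-1/a$. Then $V=(y_iu_i+y_ju_j)\cdot Y$ has variance at most $y_i^2+y_j^2-2y_iy_j/a$. Markov's inequality for $e^V$ gives

$$\Pr(i,j\text{ active})\le e^{-(y_i^2+y_j^2)/2-y_iy_j/a}\le Ca^{14}e^{-a/2}p_ip_j .$$

Here we used $y_i^2\ge a_i^2-12L$, $y_iy_j\ge a^2/2$, and $e^{-a_i^2/2}\le Cap_i$. So such an active pair exists with probability at most $CL^2a^{14}e^{-a/2}$.

*Comparison.* Fix $Y$ with no such pair, and let $S=\sum_{i\text{ active}}\bar\Phi(b_i)$. Each term is at most $e^{-L/8}$. For active $i$ we also have $\exp(-b_i^2/(2+2/a))\le C\sqrt L\,\bar\Phi(b_i)$. If $S\le L$, then (5) with $\epsilon=1/a$ shows that no active $E_i$ occurs with conditional probability at least

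$$e^{-S}-Le^{-L/8}-CL^3/a .$$

If $S>L$, that probability is trivially at least $e^{-S}-1/a$. Finally, $\mathbb ES\le\sum_ip_i$, so Jensen's inequality completes the proof. □

*Proof of Lemma 7.2.* Fix a large $a$ and put $\tau=3a/2$. Let $\mathcal Z$ be periodic with load at most $\theta$. Let $X$ be uniform in a period cube, and let $X'=X+\tau\xi/d$ with $\xi$ an independent standard Gaussian vector. Then $X'$ is uniform modulo the period.

For $c\in\mathcal Z$, put $\ell_c=\frac d2(|X-c|^2-1)$ and $u_c=(c-X)/|c-X|$. The unit ball at $c$ covers $X'$ exactly when

$$u_c\cdot\xi\ \ge\ \frac{\ell_c/\tau+\tau|\xi|^2/(2d)}{|X-c|}.\tag{6}$$

Call $c$ *typical* if $|\ell_c-\tau^2/2|\le\tau^2/4$. The expected number of atypical centers covering $X'$ is at most

$$\theta\,\Pr\Big(\Big|\tfrac d2\big(|U-\tau\xi/d|^2-1\big)-\tfrac{\tau^2}2\Big|>\tfrac{\tau^2}4\Big),$$

where $U$ is uniform in the unit ball and independent of $\xi$. As $d\to\infty$, this tends to $\delta'(a)=\theta\Pr(|\tau N-E|>\tau^2/4)$, with $N$ standard normal and $E$ an independent standard exponential. Note that $\delta'(a)\to0$ as $a\to\infty$.

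For typical $c$, set $a_c=\ell_c/\tau+\tau/2-\tau^{-2}$, which lies in $[a,2a]$. We have $|X-c|=1+O(\tau^2/d)$ for these centers, and $|\xi|^2/d\to1$ in probability. So, outside an event of probability $o(1)$ uniformly in $\mathcal Z$, (6) implies $u_c\cdot\xi>a_c$ for every typical $c$.

The expected number of centers with $\ell_c<T$ is at most $\theta(1+2T/d)_+^{d/2}\le\theta e^T$. Since $\bar\Phi(a_c)=\Pr(\ell_c<\tau N-\tau^2/2+1/\tau\mid X)$,

$$\mathbb E\sum_{c\text{ typical}}\bar\Phi(a_c)\ \le\ \theta\,\mathbb E\,e^{\tau N-\tau^2/2+1/\tau}\ =\ \theta e^{1/\tau}.$$

Apply Lemma A.1 conditionally on $X$, and then Jensen's inequality. This gives

$$\liminf_{d\to\infty}\,(1-\mathrm{cov}_d(\theta))\ \ge\ \exp(-\theta e^{1/\tau})-\delta(a)-\delta'(a).$$

Letting $a\to\infty$ proves the lemma. □
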